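# Monotone Surrogate Gradient Algorithm with Nearly Optimal Complexity for Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the optimal dual value, the surrogate subgradient method of Zhao, Luh, and Wang brings the multipliers closer to the optimum at every update. Their theorem provides no rate and does not force the limit to be optimal. Here, one of the $I$ subproblems is drawn uniformly at each iteration and solved exactly or to a stated tolerance, and the stepsize is scaled by $1/(2I)$. The distance to every optimal multiplier vector still decreases at every step, on every sample path. Moreover, dual accuracy $\epsilon$ is reached with $O(I\ln I+M^2R^2/\epsilon^2)$ subproblem solutions in expectation. In this bound, $R$ is the initial distance to the optimal set, and $M$ bounds both the constraint residual and $I$ times its variation within one subproblem. For monotone black-box methods and sufficiently many constraints, the bound is optimal apart from the factor $\ln I$ in its first term. For bounded integer programs, the same iteration converges linearly. A modified method dispenses with the optimal dual value, at the price of auxiliary runs and further logarithmic factors in the first term.

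**Key Words.** Lagrangian relaxation, integer programming, surrogate subgradient, Polyak stepsize, complexity.

## 1. Introduction

Lagrangian relaxation splits a separable problem into $I$ subproblems that are coordinated by multipliers. When the subproblems dominate the computation, a dual method should be judged by how many of them it solves. The subgradient method with the Polyak stepsize (Ref. 1) needs only the optimal dual value $L^*$, approaches every optimal solution monotonically, and converges linearly on polyhedral duals. However, each update costs $I$ subproblem solutions, so its bound for accuracy $\epsilon$ is of order $I/\epsilon^2$.

The interleaved method (Ref. 2) updates the multipliers after a single subproblem. Zhao, Luh, and Wang (Ref. 3) generalized it to the surrogate subgradient method and proved, in their Theorem 4.1, that the distance to the optimum still decreases at each step. The size of the decrease was left open, and with it the question of whether the cheaper updates save work overall. Later surrogate methods removed the need for $L^*$ (Refs. 4–6). They do not retain the step-by-step guarantee, and their analyses do not establish a saving by a factor of $I$.

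Such a saving is known for randomized incremental subgradient methods, which reach dual accuracy $\epsilon$ with order $1/\epsilon^2$ subproblem solutions (Refs. 7–8). Their individual steps may move away from the optimum. The idealized stochastic Polyak method (Refs. 9–10) has the same order and is monotone with respect to one fixed optimal solution, but it requires the values of all $I$ subproblems at that solution.

In this paper, monotonicity and the full saving are obtained together, from the single number $L^*$, by the surrogate iteration itself. To the author's knowledge, this combination is new. The method needs no Lipschitz constant, distance bound, growth constant, or prescribed accuracy. It does require uniform random selection and a quantitative subproblem tolerance, whereas Ref. 3 accepts any improvement.

The main result is proved in Section 4. The surrogate subgradient is the stored sum used in the stochastic average gradient method (Ref. 11). The proof writes it as a momentum average of the SAGA estimator (Ref. 12) and uses an energy argument of heavy-ball type (Ref. 13). The new ingredient is a logarithmic energy that accommodates the random Polyak stepsize without smoothness. Section 5 removes the need for $L^*$. Section 6 gives lower bounds and shows that the saving can be lost when the stepsize factor does not shrink with $I$.

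## 2. Problem Description and Formulation

**2.1. Separable Problem.** Let $I\ge2$, and consider

$$\min\ \sum_{i=1}^I J_i(x_i),\qquad \text{s.t.}\quad Ax=\sum_{i=1}^I a_ix_i\le b,\quad x\in X=X_1\times\cdots\times X_I. \tag{1}$$

The sets $X_i$ are nonempty and compact, and the $J_i$ are continuous. No convexity is assumed. For a bounded integer program, the $X_i$ are finite. The multiplier set is $\Lambda=\mathbb R^m_+$. The constraints $Ax=b$ are also allowed, with $\Lambda=\mathbb R^m$.

Let $M>0$ satisfy, in the Euclidean norm,

$$\|Ax-b\|\le M,\qquad \|a_i(x_i-x_i')\|\le M/I,\qquad \text{for all } x,x'\in X \text{ and all } i. \tag{2}$$

If the subproblems use the resources on comparable scales, $M$ can be taken of order $I$ times the usage of one of them. If one subproblem dominates, the second condition makes $M$ larger and the bounds below weaker.

**2.2. Lagrangian Relaxation.** Define

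$$\tilde L_i(\lambda,x_i)=J_i(x_i)+\lambda^Ta_ix_i,\qquad L_i(\lambda)=\min_{x_i\in X_i}\tilde L_i(\lambda,x_i).$$

The surrogate dual and the dual are

$$\tilde L(\lambda,x)=\sum_i\tilde L_i(\lambda,x_i)-\lambda^Tb,\qquad L(\lambda)=\min_{x\in X}\tilde L(\lambda,x).$$

The concave function $L$ is assumed to attain its maximum $L^*$ over $\Lambda$, on a set $\Lambda^*$. Write $D(\lambda)=\operatorname{dist}(\lambda,\Lambda^*)$ and $R=D(\lambda^0)$, where $\lambda^0$ is the starting point.

If $X$ is finite, then $\Lambda^*$ is described within $\Lambda$ by the finitely many linear inequalities $\tilde L(\lambda,x)\ge L^*$. By Hoffman's theorem (Ref. 14), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence, for some $\mu>0$,

$$L^*-L(\lambda)\ge\mu D(\lambda),\qquad\text{for all }\lambda\in\Lambda. \tag{3}$$

Condition (3) is used only for the linear rates. Throughout, $C$ denotes an absolute constant that may change between occurrences.

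## 3. Surrogate Subgradient and Reduced Direction

The surrogate subgradient at $(\lambda,x)$ is $g=Ax-b$. For equality constraints, set $h=g$. For inequality constraints, obtain $h$ from $g$ by the customary deletion of blocked components: $h_j=0$ if $\lambda_j=0$ and $g_j<0$, and $h_j=g_j$ otherwise. In the latter case,

$$\|h\|\le\|g+w\|,\qquad\text{whenever } w\ge0 \text{ and } w^T\lambda=0. \tag{4}$$

The following proposition is the argument of Ref. 3, extended to include projection and an arbitrary target $\theta$.

**Proposition 3.1.** Let $\lambda\in\Lambda$, $x\in X$, $\delta=\theta-\tilde L(\lambda,x)>0$, and $0<\gamma<1$. If $h=0$, then $\theta>L^*$. Otherwise, put

$$s=\gamma\delta/\|h\|^2,\qquad \beta=s\delta,\qquad \lambda^+=P_\Lambda(\lambda+sh).$$

Then,

$$(1-\gamma)\delta\le\theta-\tilde L(\lambda^+,x)\le\delta,\qquad \|\lambda^+-\lambda\|^2\le\gamma\beta, \tag{5}$$

and every $z\in\Lambda$ with $L(z)\ge\theta$ satisfies

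$$\|\lambda^+-z\|^2\le\|\lambda-z\|^2-\beta. \tag{6}$$

**Proof.** For such a $z$,

$$h^T(z-\lambda)\ge g^T(z-\lambda)=\tilde L(z,x)-\tilde L(\lambda,x)\ge\delta.$$

Thus, $h=0$ implies that no such $z$ exists. If $h\ne0$, nonexpansiveness of the projection gives

$$\|\lambda^+-z\|^2\le\|\lambda-z\|^2-2s\delta+s^2\|h\|^2=\|\lambda-z\|^2-(2-\gamma)\beta.$$

Each component of $d=(\lambda^+-\lambda)/s$ lies between zero and the corresponding component of $h$. Therefore, $0\le g^Td\le\|h\|^2$ and $\|d\|\le\|h\|$, which yields (5). □

## 4. Randomized Surrogate Subgradient Method

Set $p=1/I$ and $\gamma=p/2$. The method with target $\theta$ is as follows.

**Step 0. Initialize.** Solve all subproblems exactly at $\lambda^0\in\Lambda$ to obtain $x^0$. Stop if $L(\lambda^0)\ge\theta$.

**Step 1. Update the Multipliers.** Form $g^k$ and $h^k$ at $(\lambda^k,x^k)$. Stop if $h^k=0$. Otherwise, set

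$$\delta_k=\theta-\tilde L(\lambda^k,x^k),\qquad s_k=\frac{\delta_k}{2I\|h^k\|^2},\qquad \lambda^{k+1}=P_\Lambda(\lambda^k+s_kh^k). \tag{7}$$

**Step 2. Solve One Subproblem.** Draw $i$ uniformly from $\{1,\dots,I\}$, independently of the past. Replace $x_i^k$ by a point $y_i^{k+1}\in X_i$ such that

$$\tilde L_i(\lambda^{k+1},y_i^{k+1})\le\min\Big\{\tilde L_i(\lambda^{k+1},x_i^k),\ L_i(\lambda^{k+1})+\frac{\delta_k}{32I^2}\Big\}. \tag{8}$$

Keep the other components, call the result $x^{k+1}$, and return to Step 1.

An exact solution always satisfies (8). For equality constraints and $\theta=L^*$, with the old solution kept in a tie, this is an instance of the method of Ref. 3.

Assume below that the method does not stop in Step 0. The subproblem solver is taken to be deterministic given the past. Thus, the vector $y^{k+1}$ of all $I$ possible answers is determined before the draw at iteration $k$, although only one component is computed. Let $E_k$ denote expectation conditional on all earlier draws. Put $y^0=x^0$, and define

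$$f_k=\theta-L(\lambda^k),\qquad \varphi_k=\theta-\tilde L(\lambda^k,y^k),\qquad \delta_k^+=\theta-\tilde L(\lambda^{k+1},x^k),$$

$$r_k=\varphi_k/\delta_k,\qquad u_k=\|h^k\|^2,\qquad \beta_k=\gamma\delta_k^2/u_k.$$

If $h^k=0$, freeze the state and put $\beta_j=\infty$ for $j\ge k$. The gain of subproblem $i$ is

$$\pi_{k,i}=\tilde L_i(\lambda^{k+1},x_i^k)-\tilde L_i(\lambda^{k+1},y_i^{k+1})\ge0,$$

and $\pi_k$ denotes the gain of the subproblem drawn. By (5),

$$\delta_{k+1}=\delta_k^++\pi_k,\qquad (1-\gamma)\delta_k\le\delta_k^+\le\delta_k,\qquad \sum_i\pi_{k,i}=\varphi_{k+1}-\delta_k^+. \tag{9}$$

In particular, $\delta_{k+1}\ge\delta_k/2>0$. Together with (8), this gives

$$\delta_k\le\varphi_k\le f_k\le\varphi_k+p\delta_k/16. \tag{10}$$

Inserting $u_k\le M^2$ into (6) gives no saving over the subgradient method. The saving comes from showing that the iteration shortens its own directions. The quantity $Z_k$ below is an upper bound on the increment of the energy $\ln u_k+(c/2)\ln\delta_k+cr_k$.

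**Proposition 4.1.** Let $c=4(1-p)$. If $u_k>0$, then

$$Z_k=\frac{u_{k+1}}{u_k}-1+\frac c2\ln\frac{\delta_{k+1}}{\delta_k}+c(r_{k+1}-r_k)$$

satisfies

$$E_kZ_k\le-\frac{3p}4+\frac{4p^2M^2}{u_k}=-\frac{3p}4+\frac{8pM^2\beta_k}{\delta_k^2}. \tag{11}$$

**Proof.** Put $d=(\lambda^{k+1}-\lambda^k)/s_k$ and $v=g^k+I(g^{k+1}-g^k)$. Then,

$$\|d\|^2\le u_k,\qquad \|v\|\le2M,\qquad E_kv=Ay^{k+1}-b,$$

$$(1-p)d+pv=g^{k+1}+(1-p)(d-g^k).$$

For equality constraints, $d=g^k$. For inequality constraints, $d-g^k$ is nonnegative and vanishes wherever $\lambda^{k+1}$ is positive, so (4) applies. In both cases, $u_{k+1}\le\|(1-p)d+pv\|^2$. Hence,

$$E_ku_{k+1}\le(1-p)^2u_k+2p(1-p)\,d^T(Ay^{k+1}-b)+4p^2M^2. \tag{12}$$

By the definition of $L$ and (10),

$$s_kd^T(Ay^{k+1}-b)=\tilde L(\lambda^{k+1},y^{k+1})-\tilde L(\lambda^k,y^{k+1})\le f_k-\varphi_{k+1}\le\varphi_k-\varphi_{k+1}+\frac{p\delta_k}{16}.$$

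Write $\delta_k^+=(1-t)\delta_k$, where $0\le t\le p/2$, and let $\rho=\varphi_{k+1}/\delta_k^+\ge1$. Both numbers are known before the draw. Since $s_k=p\delta_k/(2u_k)$, inequality (12) yields

$$E_k\frac{u_{k+1}}{u_k}-1\le-2p+p^2+c\Big[r_k-(1-t)\rho+\frac p{16}\Big]+\frac{4p^2M^2}{u_k}. \tag{13}$$

Let $\xi=\pi_k/\delta_k^+$. By (9), $0\le\xi\le\rho-1$ and $E_k\xi=p(\rho-1)$. Consequently,

$$r_{k+1}=\frac{\rho}{1+\xi}\le\rho-\xi,\qquad \ln\frac{\delta_{k+1}}{\delta_k}=\ln(1-t)+\ln(1+\xi)\le-t+\xi.$$

Combining these estimates with (13) gives

$$E_kZ_k\le-2p+p^2+c\Big[\frac p{16}+\frac t2+\Big(t-\frac p2\Big)(\rho-1)\Big]+\frac{4p^2M^2}{u_k}.$$

The bracket is at most $5p/16$, and $-2p+p^2+\tfrac54p(1-p)\le-3p/4$. □

To use (11), the surrogate gap $\delta_k$ must be kept from falling far below the true gap. For this purpose, the iterations are grouped. *Pass* $q$ consists of the iterations $qI\le k<(q+1)I$. Its mean gap and its average multiplier are

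$$F_q=p\sum_{k\in\text{pass }q}f_{k+1},\qquad \bar\lambda^q=p\sum_{k\in\text{pass }q}\lambda^{k+1}.$$

By concavity, $L(\bar\lambda^q)\ge\theta-F_q$. A *block* consists of $N$ consecutive passes, or $K$ iterations, where

$$N=16\lceil9\ln I+108\rceil,\qquad K=NI.$$

Since $N=O(\ln I)$, an absolute constant $\eta>0$ can be fixed so that

$$\eta\le2^{-16},\qquad 128N^2\sqrt\eta\le I^{1/4},\qquad\text{for all } I\ge2. \tag{14}$$

In particular, $512\eta N\le I$.

**Proposition 4.2.** Condition on any history up to the start of a block, and number its iterations and passes from zero. Let $\epsilon_0\ge\dots\ge\epsilon_K>0$, where $\epsilon_k$ is determined by the draws before iteration $k$. Then, the probability that the following three conditions all hold is at most $1/2$:

- (a) $\epsilon_K\ge I^{-1/4}\epsilon_0$;
- (b) $\sum_{k<K}\beta_k/\epsilon_k^2\le\eta K/M^2$;
- (c) $F_q\ge\epsilon_{(q+1)I}$, for $0\le q<N$.

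**Proof.** Let $\mathcal B$ be the event in question, and put $\underline\epsilon=I^{-1/4}\epsilon_0$. Let $\tau$ be the first $k<K$ at which

$$\epsilon_k<\underline\epsilon\qquad\text{or}\qquad\sum_{j\le k}\beta_j/\epsilon_j^2>\eta K/M^2,$$

with $\tau=K$ if there is none. The event $\{k<\tau\}$ is known before the draw at iteration $k$. On $\mathcal B$, one has $\tau=K$.

*Part 1: Individual gains are small.* For $k<\tau$, one has $\sum_{j\le k}\beta_j\le\eta K\epsilon_0^2/M^2$. Using $u_k\le M^2$, (5), and the Cauchy–Schwarz inequality,

$$\delta_k\le I\epsilon_0\sqrt{2\eta N}\le I^3\underline\epsilon,\qquad \sum_{j\le k}\|\lambda^{j+1}-\lambda^j\|\le\frac{\epsilon_0N}{M}\sqrt{\frac{\eta I}2}. \tag{15}$$

Let $\mathcal E_1$ be the event that every index is drawn in the first $N/4$ passes. Its complement has probability at most $Ie^{-N/4}\le1/8$.

Suppose that $\mathcal E_1$ holds and $K/4\le k<\tau$. Each $x_i^k$ was obtained from (8) at some iteration $j$ with $0\le j<k$. Thus, (2) and (15) give

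$$\pi_{k,i}\le\frac{\delta_j}{32I^2}+\frac MI\|\lambda^{k+1}-\lambda^{j+1}\|\le\epsilon_0N\sqrt{\eta/I}=:\bar\pi. \tag{16}$$

For $k\ge K/4$, let $\chi_k$ be the indicator of $\mathcal E_1\cap\{k<\tau\}$. Since $e^{-a}\le1-a/2$ on $[0,1]$,

$$E_k\exp\big[\chi_k(\tfrac12E_k\pi_k-\pi_k)/\bar\pi\big]\le1.$$

Iterate this inequality over one pass and apply the Markov inequality. The sum of $\chi_k(\tfrac12E_k\pi_k-\pi_k)$ over the pass exceeds $\underline\epsilon/16$ with probability at most

$$\exp[-\underline\epsilon/(16\bar\pi)]\le16\bar\pi/\underline\epsilon\le1/(8N),$$

by (14). Let $\mathcal E_2$ be the event that this happens in no pass $q\ge N/4$. Its complement has probability at most $1/8$. On $\mathcal G=\mathcal B\cap\mathcal E_1\cap\mathcal E_2$, every pass $q\ge N/4$ satisfies

$$\sum_{k\in\text{pass }q}\pi_k\ge\frac p2\sum_{k\in\text{pass }q}(\varphi_{k+1}-\delta_k^+)-\frac{\underline\epsilon}{16}. \tag{17}$$

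*Part 2: On $\mathcal G$, the surrogate gap stays large.* Since $(1-\gamma)^I\ge1/2$, relations (9) imply

$$\delta_l\ge\delta_k/2\quad(k\le l\le k+I),\qquad \delta_{(q+1)I}\ge\frac12\sum_{k\in\text{pass }q}\pi_k. \tag{18}$$

Let $q\ge N/4$ and $l=(q+1)I$. By (10) and (c), the mean of $\varphi_{k+1}$ over the pass is at least $7\epsilon_l/8$. Therefore, (17) and (18) yield

$$2\delta_l\ge\tfrac12\big(\tfrac78\epsilon_l-2\delta_l\big)-\tfrac1{16}\epsilon_l,$$

that is, $\delta_l\ge\epsilon_l/8$. With $k_1=K/4+I$, it follows that

$$\delta_k\ge\epsilon_k/16,\qquad k_1\le k\le K. \tag{19}$$

*Part 3: On $\mathcal G$, some $k\in[k_1,K/2]$ has $r_k\le25$.* Suppose otherwise, and take a pass with $N/4+1\le q<N/2$. Throughout this pass,

$$\varphi_{k+1}-\delta_k^+\ge24\delta_{k+1}\ge12\delta_{qI}.$$

Part 2 gives $\delta_{qI}\ge\underline\epsilon/8$. Hence, the right side of (17) is at least $5\delta_{qI}$, and (18) shows that $\delta_{(q+1)I}\ge2\delta_{qI}$. Thus,

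$$\delta_{K/2}\ge2^{N/4-1}\underline\epsilon/8>I^3\underline\epsilon,$$

which contradicts (15).

*Part 4: The energy cannot decrease for half a block.* The following stopping times are defined on the whole sample space. Let $\sigma$ be the first $k\in[k_1,K/2]$ such that

$$k<\tau,\qquad r_k\le25,\qquad \delta_k\ge\epsilon_k/16.$$

Let $\sigma'$ be the first $k>\sigma$ such that $k=\tau$ or $\delta_k<\epsilon_k/16$. If $\sigma$ does not exist, put $\sigma=\sigma'=K$. By Parts 2 and 3, $\sigma'-\sigma\ge K/2$ on $\mathcal G$.

For $\sigma\le k<\sigma'$,

$$M^2\ge u_k=\frac{\gamma\delta_k^2}{\beta_k}\ge\frac{M^2}{512\eta NI^2}\ge\frac{M^2}{I^3}.$$

If $\sigma<\sigma'$, then also $\delta_\sigma\le I^3\underline\epsilon$ and $\delta_{\sigma'}\ge\underline\epsilon/32$. Bound $u_{k+1}/u_k-1$ from below by $\ln(u_{k+1}/u_k)$ for $k<\sigma'-1$, and by $-1$ for $k=\sigma'-1$. Since $c\le4$, telescoping gives

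$$\sum_{k=\sigma}^{\sigma'-1}Z_k\ge-3\ln I-1-2\ln(32I^3)-100\ge-N/16. \tag{20}$$

This also holds for an empty sum. The definitions of $\tau$ and $\sigma'$ give

$$\sum_{k=\sigma}^{\sigma'-1}8pM^2\beta_k/\delta_k^2\le2048\eta N\le N/32. \tag{21}$$

The event $\{\sigma\le k<\sigma'\}$ is known before the draw at iteration $k$. Multiply (11) by its indicator, sum over $k$, and take expectations. By (20) and (21),

$$\frac{3N}8P(\mathcal G)\le\frac{3p}4E(\sigma'-\sigma)\le\frac N{16}+\frac N{32}.$$

Thus, $P(\mathcal G)\le1/4$, and $P(\mathcal B)\le1/4+1/8+1/8$. □

Divide the iterations into successive blocks, and call a block *productive* if one of (a)–(c) fails. Given the past, each block is productive with probability at least $1/2$. Hence, $S$ productive blocks occur within at most $2S$ blocks in expectation.

If $Y_n$ counts the productive blocks among the first $n$, then $E\,2^{-Y_n}\le(3/4)^n$, so $P(Y_n<S)\le2^S(3/4)^n$. Therefore, for $0<\alpha<1$,

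$$P(Y_n<S)\le\alpha,\qquad\text{if } n\ge3S+4\ln(1/\alpha). \tag{22}$$

**Proposition 4.3.** Let $\epsilon>0$, $B\ge0$, and $0<\alpha<1$. Run the method, with any target $\theta>L(\lambda^0)$, until a pass has $F_q\le\epsilon$ or the sum of the $\beta_k$ exceeds $B$. The expected number of iterations is at most $C(I\ln I+M^2B/\epsilon^2)$. With probability at least $1-\alpha$, the number is at most $C[I\ln I\,\ln(2/\alpha)+M^2B/\epsilon^2]$.

**Proof.** Take $\epsilon_k=\epsilon$. A productive block either contains a pass with $F_q<\epsilon$ or adds more than $\eta K\epsilon^2/M^2$ to the sum. Thus, $S=1+\lfloor M^2B/(\eta K\epsilon^2)\rfloor$ productive blocks suffice. Apply the preceding estimates and $K\le CI\ln I$. □

The main result can now be stated.

**Theorem 4.1.** Under the assumptions of Section 2, run Steps 0–2 with $\theta=L^*$ from $\lambda^0\in\Lambda\setminus\Lambda^*$. Let $0<\alpha<1$.

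(i) On every sample path,

$$\|\lambda^*-\lambda^{k+1}\|<\|\lambda^*-\lambda^k\|,\qquad\text{for all } k \text{ and all }\lambda^*\in\Lambda^*.$$

(ii) For each $\epsilon>0$, the expected number of iterations until a pass has $L^*-L(\bar\lambda^q)\le\epsilon$ is at most

$$C\big(I\ln I+M^2R^2/\epsilon^2\big). \tag{23}$$

With probability at least $1-\alpha$, this number is at most $C[I\ln I\,\ln(2/\alpha)+M^2R^2/\epsilon^2]$.

(iii) With probability one, $\lambda^k$ converges to a point of $\Lambda^*$.

(iv) Suppose that (3) holds, as it does whenever $X$ is finite. Put $\kappa=M/\mu$, and let $0<\epsilon<R$. With probability at least $1-\alpha$, one has $D(\lambda^k)\le\epsilon$ for all

$$k\ge C\big[(I+\kappa^2)\ln(R/\epsilon)+I\ln I\,\ln(2/\alpha)\big]. \tag{24}$$

**Proof.** Proposition 3.1 gives $h^k\ne0$, statement (i), and $\sum_k\beta_k\le R^2$. Statement (ii) follows from Proposition 4.3 with $B=R^2$.

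The same proposition gives $\inf_kf_k=0$ almost surely. Since $f_k>0$ and the multipliers are bounded, a subsequence converges to a point of $\Lambda^*$. By (i), the whole sequence converges to that point. This proves (iii).

For (iv), put $D_k=D(\lambda^k)>0$ and take $\epsilon_k=\mu D_k$. These numbers decrease, and (3) shows that (c) holds in every block. By (6),

$$\beta_k/D_k^2\le1-D_{k+1}^2/D_k^2\le2\ln(D_k/D_{k+1}).$$

Consequently, a productive block reduces $\ln D_k$ by at least

$$\min\Big\{\frac{\ln I}4,\ \frac{\eta K}{2\kappa^2}\Big\}\ge\frac{c_0K}{I+\kappa^2},$$

where $c_0>0$ is absolute. No block increases it. Apply (22) with $S=\lceil(I+\kappa^2)\ln(R/\epsilon)/(c_0K)\rceil$. □

The pass in (ii) can be recognized by evaluating $L(\bar\lambda^q)$ after every pass, which at most doubles the work. For comparison, the standard bounds for the Polyak subgradient method are $O(IM^2R^2/\epsilon^2)$ and $O(I\kappa^2\ln(R/\epsilon))$ subproblem solutions. The first is improved by a factor of order $I$ when $\epsilon\le MR/\sqrt{I\ln I}$. The second is improved by the same factor, apart from the additive term in (24), when $\kappa^2\ge I$. The constants produced by the proof are large and have not been optimized.

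## 5. Modified Method for an Unknown Optimal Dual

Proposition 4.3 also covers targets above $L^*$, so it can be combined with a search for the level. Rejecting a level when the accumulated progress exceeds a distance bound is a standard device of level methods; see, for example, Ref. 15.

A *run* with data $(\lambda,\theta,\epsilon,B)$ applies Steps 0–2 from $\lambda$, and evaluates $L$ exactly at $\lambda$ and at each pass average. It *succeeds* as soon as one of these points has value at least $\theta-\epsilon$. It *fails* if the sum of the $\beta_k$ exceeds $B$ first. By Proposition 4.3, its expected number of subproblem solutions is at most

$$C(I\ln I+M^2B/\epsilon^2). \tag{25}$$

By Proposition 3.1, a run cannot fail if $\theta\le L^*$ and $D(\lambda)^2\le B$.

The modified method takes an accuracy $\epsilon>0$, a distance estimate $\hat R>0$, and an optional growth estimate $\nu\ge0$. If no growth estimate is available, set $\nu=0$ and read $1/\nu$ as infinity. The method maintains a reported multiplier vector $\omega$.

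**Step 0′. Initialize.** Solve all subproblems exactly at $\lambda^0$. Set $\omega=\lambda^0$, $\ell=L(\lambda^0)$, and $\Delta=\|g^0\|\hat R$.

**Step 1′. Test a Level.** Stop if $2\Delta\le\epsilon$. Otherwise, put $B=(\min\{\hat R,2\Delta/\nu\})^2$ and make a run with data $(\omega,\ell+2\Delta/3,\Delta/3,B)$. If it succeeds, increase $\ell$ by $\Delta/3$. In either case, replace $\Delta$ by $2\Delta/3$.

**Step 2′. Move the Reported Multipliers.** Make a run with data $(\omega,\ell,\Delta,B)$. If it succeeds, replace $\omega$ by the successful point. Return to Step 1′.

**Theorem 5.1.** Under the assumptions of Section 2, the following statements hold.

(i) For any $\hat R$ and $\nu$, and on every sample path, each change of $\omega$ strictly reduces its distance to every point of $\Lambda^*$.

(ii) Suppose that $\hat R\ge R$, and that either $\nu=0$ or (3) holds with $\mu\ge\nu$. Then, the method stops almost surely, with $L^*-L(\omega)\le\epsilon$. The expected number of subproblem solutions is at most

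$$C\big(I\ln^2I+M^2\hat R^2/\epsilon^2\big). \tag{26}$$

If $\nu>0$, it is also at most $C(I\ln I+M^2/\nu^2)\ln(2+M\hat R/\epsilon)$.

(iii) Suppose that only $\epsilon$ is given and that $L^*-L(\lambda^0)>\epsilon$. Apply the method repeatedly with $\nu=0$ and $\hat R=2^j\epsilon/\|g^0\|$, $j=0,1,\dots$, restarting each time from the current $\omega$. Here, $g^0$ is the subgradient at the original starting point. Then, $L^*-L(\omega)\le\epsilon$ is reached, although not certified, within an expected $C(I\ln^3I+M^2R^2/\epsilon^2)$ subproblem solutions.

**Proof.** The level $\ell$ never exceeds a computed dual value, so $\ell\le L^*$. By (6), every new iterate in Step 2′ is strictly closer than $\omega$ to each point of $\Lambda^*$. By convexity of the norm, so is every pass average. This proves (i), and shows that $D(\omega)\le R$ throughout.

Under the assumptions of (ii), each visit to Step 1′ starts with

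$$\ell\le L^*\le\ell+\Delta,\qquad L(\omega)\ge\ell-\Delta. \tag{27}$$

Initially, this follows from the subgradient inequality. If (27) holds, then $D(\omega)^2\le B$. Success in Step 1′ therefore proves $L^*\ge\ell+\Delta/3$, and failure proves $L^*<\ell+2\Delta/3$. Either outcome preserves the first part of (27). The run in Step 2′ cannot fail, and it restores the second part. At termination, $L^*-L(\omega)\le2\Delta\le\epsilon$.

Put $a=M\hat R/\epsilon$. There are $O(\ln(2+a))$ visits to Step 1′, and $\Delta$ decreases geometrically. Summing (25) with $B\le\hat R^2$ gives the bound $C[I\ln I\,\ln(2+a)+a^2]$. For $H\ge1$, considering $a\le H$ and $a>H$ separately shows that

$$H\ln(2+a)\le H\ln(2+H)+Ca^2. \tag{28}$$

This proves (26). Using $B\le4\Delta^2/\nu^2$ instead gives the other bound in (ii).

The cost estimate (26) did not use $\hat R\ge R$. In (iii), the subgradient inequality gives $R>\epsilon/\|g^0\|$. Thus, the first round with $\hat R\ge R$ has $\hat R\le2R$ and index $O(\ln(2+MR/\epsilon))$. By (ii), this round ends with the required accuracy. Sum (26) over the rounds, and apply (28) with $H=I\ln^2I+1$. □

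Monotonicity in Theorem 5.1 concerns the reported multipliers. The trial points in Step 1′ need not be monotone.

## 6. Worst-Case Examples

**6.1. Lower Bounds for Black-Box Methods.** A black-box method may know $A$, $b$, $X$, $M$, $R$, and $L^*$. It learns about the $J_i$ only through calls. A call specifies $(i,\lambda)$ and returns a minimizer of subproblem $i$ together with its cost.

The order in part (a) below is classical (Ref. 16), and the sign-revealing argument is adapted from Ref. 17. It is included to show that the bound persists for integer programs with known $L^*$.

**Proposition 6.1.** Let $I\ge2$, $M,R>0$, and $0<\epsilon\le MR/8$. Consider equality-constrained integer instances with these parameters, any number of constraints, and $\lambda^0=0$.

(a) A randomized method that, on every instance, makes at most $k$ calls and returns an $\epsilon$-optimal multiplier vector with probability at least $3/4$ must have $k\ge M^2R^2/(128\epsilon^2)$.

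(b) A method whose distance to $\Lambda^*$ almost surely never increases, on every instance, needs more than $I/4$ calls on some instance before its multipliers are $\epsilon$-optimal.

**Proof.** Let $G=M/2$, $\rho=R/\sqrt m$, and $b=0$. Take $X_i=\{\pm e_1,\dots,\pm e_m\}$, where the $e_j$ are the coordinate vectors. For sign vectors $z^i\in\{-1,1\}^m$, set

$$a_ix_i=(G/I)x_i,\qquad J_i(x_i)=-(G\rho/I)(z^i)^Tx_i.$$

Then, (2) holds, and

$$L(\lambda)=-(G/I)\sum_i\|\lambda-\rho z^i\|_\infty.$$

(a) Take $m=\lfloor M^2R^2/(16\epsilon^2)\rfloor$, and let all $z^i$ equal one uniformly random $z$. Then, $L^*=0$ and $D(0)=R$. Since $G\rho\ge2\epsilon$, an $\epsilon$-optimal vector must have the signs of $z$.

At a call, order the coordinates by decreasing $|\lambda_j|$. Reveal the signs in this order until $z_j\lambda_j\le0$ or all signs have been seen. If the scan stops at $j$, every later coordinate $l$ satisfies

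$$|\lambda_l-\rho z_l|\le|\lambda_j|+\rho=|\lambda_j-\rho z_j|.$$

Thus, the revealed signs determine a valid answer. Each new sign ends the scan with probability at least $1/2$, so $k$ calls reveal at most $2k$ signs in expectation. All signs are therefore revealed with probability at most $2k/m$. Unrevealed signs remain uniform, so the probability of success is at most $1/2+k/m$. Hence, $k\ge m/4\ge M^2R^2/(128\epsilon^2)$.

(b) Take $m=1$, and let exactly $t=\lfloor I/4\rfloor$ of the signs $z^i$ be in the minority. The unique optimum is $R$ times the majority sign, and $L^*=-2GRt/I$ for either majority. Moreover, $L^*-L(0)\ge MR/4>\epsilon$.

After at most $t$ calls, both majorities remain consistent with the answers. Any move from zero increases the distance to one of $R$ and $-R$. Hence, the multiplier must still be zero. □

Thus, (23) is optimal for monotone black-box methods apart from the factor $\ln I$ in its first term. When $\epsilon\le MR/\sqrt{I\ln I}$, its order is optimal even among methods that are not monotone.

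**6.2. Effect of the Stepsize Factor.** The theorem of Ref. 3 permits any factor $\gamma\in(0,1)$ in place of $1/(2I)$. A factor independent of $I$ can lose almost the entire saving.

**Proposition 6.2.** For each $I\ge100$, there is an equality-constrained integer instance with $\kappa^2=3600I$, and a starting point, with the following property. Run Steps 0–2 with $\theta=L^*$, exact subproblem solutions, and $s_k=\gamma\delta_k/\|g^k\|^2$, for any fixed $\gamma\in(0,1)$. Then,

$$P\big(D(\lambda^k)\le R/2\big)<1/2,\qquad\text{for all } k\le\gamma I^2/200.$$

**Proof.** Let $m=I$, $b=0$, and $J_i=0$. Choose a finite set $W$ of vectors of norm $1/(10\sqrt I)$ such that

$$\min_{w\in W}w^T\lambda\le-\|\lambda\|/(20\sqrt I),\qquad\text{for all }\lambda.$$

A sufficiently fine net of the sphere has this property. Let the columns of $a_i$ be the vectors $\pm e_i+w$, $w\in W$, and let $x_i$ be a zero-one vector that selects one column. Then, $0.9\sqrt I\le\|Ax\|\le1.1\sqrt I$. One may take $M=3I$ and $\mu=\sqrt I/20$, with $L^*=0$ and $\Lambda^*=\{0\}$.

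Start at $\lambda^0=Re_1$, so that $\delta_0\le R+R\sqrt I/10\le R\sqrt I/5$. Since $\delta_k=-(g^k)^T\lambda^k$,

$$\|\lambda^{k+1}\|^2=\|\lambda^k\|^2-\gamma(2-\gamma)\delta_k^2/\|g^k\|^2. \tag{29}$$

In particular, $\|\lambda^k\|\le R$. The gains satisfy $\pi_{k,i}\le2|\lambda_i^{k+1}|+R/(5\sqrt I)$, so $(E\pi_k^2)^{1/2}\le3R/\sqrt I$. From $\delta_{k+1}=(1-\gamma)\delta_k+\pi_k$ and the Minkowski inequality,

$$(E\delta_k^2)^{1/2}\le(1-\gamma)^kR\sqrt I/5+3R/(\gamma\sqrt I).$$

Summing (29) now gives

$$E\big(R^2-\|\lambda^k\|^2\big)\le\frac{R^2}{0.81I}\Big[\frac{2I}{25}+\frac{36k}{\gamma I}\Big]\le R^2\Big[0.1+\frac{45k}{\gamma I^2}\Big].$$

For $k\le\gamma I^2/200$, this is at most $0.325R^2$. By the Markov inequality, $P(\|\lambda^k\|\le R/2)\le0.325/0.75<1/2$. □

On this instance, a constant factor requires order $I^2$ iterations to halve the distance. By (24), the factor $1/(2I)$ does so in $O(I\ln I)$ iterations with probability at least $3/4$.

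## 7. Conclusions

With uniform random selection, the tolerance (8), and the stepsize factor $1/(2I)$, the surrogate subgradient method attains the optimal order $M^2R^2/\epsilon^2$, up to an additive $I\ln I$, while approaching every optimal solution at every step. For bounded integer programs, it converges linearly without knowledge of the growth constant. The optimal dual value can be replaced by a level search whose reported multipliers remain monotone. It remains open whether the factor $\ln I$ in (23) is necessary, and how far the tolerance (8) can be relaxed.
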